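\documentclass[10pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Exact iteration-complexity of alternating direction methods\\ and optimality of the relaxation factor two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the best worst-case accuracy that a deterministic method can reach, in high dimension, by solving proximal subproblems of a separable convex program whose blocks are coupled by linear equations with scalar coefficients. The competing methods may use adaptive penalties and unlimited memory. For every prescribed order of the blocks, the optimal error is given exactly by a small semidefinite program. This holds for a primal-dual gap in the general convex case, and for the distance to a solution under given smoothness and strong convexity constants. The optimum is reached by an explicit method of hybrid proximal extragradient type, whose ergodic and last-iterate versions have the same bound. For two blocks, the generalized alternating direction method of multipliers with relaxation factor $\alpha=2$, one preliminary step and trapezoidal averaging has exactly the optimal penalized objective error. For $m$-block consensus and sharing problems, the cyclic order is optimal for the gap among all adaptive orders, up to $m-2$ subproblems.
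\end{abstract}

\section{Introduction}

We study the separable convex program
\begin{equation}\label{prob}
\min\Big\{f(x):=\sum_{i=1}^m f_i(x_i)\;:\;\sum_{i=1}^m a_{ji}x_i=0\ \ (j=1,\dots,l),\quad x_i\in\R^d\Big\},
\end{equation}
where the $f_i$ are proper closed convex functions and the $a_{ji}$ are scalars. The main examples are the \emph{consensus} constraint $x_1=\dots=x_m$ and the \emph{sharing} constraint $\sum_i x_i=0$. A constraint $\sum_iA_iy_i=b$ with matrices $A_i$ takes the sharing form in the variables $x_i=A_iy_i-b_i$, where $\sum_i b_i=b$. The subproblems of the alternating direction method of multipliers (ADMM) are proximal steps in these variables.

For the two-block problem
\begin{equation}\label{prob2}
\min\{f(v)+g(y): Av+By=b\},
\end{equation}
the generalized ADMM (G-ADMM) of Eckstein and Bertsekas \cite{EB}, with penalty $\beta>0$ and relaxation factor $\alpha$, reads
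\begin{align}
v_k&\in\argmin_v\Big\{f(v)-\inner{\gamma_{k-1}}{Av}+\frac\beta2\|Av+By_{k-1}-b\|^2\Big\},\nonumber\\
y_k&\in\argmin_y\Big\{g(y)-\inner{\gamma_{k-1}}{By}+\frac\beta2\|\alpha(Av_k+By_{k-1}-b)+B(y-y_{k-1})\|^2\Big\},\label{gadmm}\\
\gamma_k&=\gamma_{k-1}-\beta\,[\alpha(Av_k+By_{k-1}-b)+B(y_k-y_{k-1})].\nonumber
\end{align}
Adona, Gon\c calves and Melo \cite{AGM} placed this method in a hybrid proximal extragradient (HPE) framework \cite{SS}. They obtained a pointwise complexity $\mathcal O(1/\varepsilon^2)$ for $\alpha\in(0,2)$ and an ergodic complexity $\mathcal O(1/\varepsilon)$ for $\alpha\in(0,2]$. The endpoint $\alpha=2$ is the Peaceman--Rachford method \cite{LM}. There the HPE tolerance takes its limiting value $\sigma=1$, and the iterates need not converge.

We show that this limiting case is where the optimal methods are found. Let $P$ be the orthogonal projector onto the kernel of $(a_{ji})$ and let $Q=I-P$. Given bounds $R$ and $\rho$ on the norms of a primal and a dual solution, we measure the error of a pair $(\bar x,\bar u)$ by its duality gap plus its weighted infeasibilities:
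\begin{equation}\label{err}
\E(\bar x,\bar u):=f(\bar x)+f^*(\bar u)+\rho\|Q\bar x\|+R\|P\bar u\|.
\end{equation}
We compare all deterministic methods that access the $f_i$ through their subproblems, with no restriction on penalties, relaxation, inertia or averaging. The lower bounds require $d$ to be large compared with the number of subproblems. The results are the following.
\begin{itemize}
\item[(i)] If the blocks are visited in a prescribed order $\I=(i_1,\dots,i_n)$, the least possible worst-case value of $\E$ is exactly $\omega(\I)R\rho$, where
\[
\omega(\I)=\min\ \max_t\|Q\Theta_tP\|_2 .
\]
The minimum is over the diagonal matrices $0=\Theta_0\le\Theta_1\le\dots\le\Theta_n=I$ in which step $t$ changes only the entry $i_t$. This value is attained both by an ergodic and by a last-iterate method (Theorem~\ref{th:gap}).
\item[(ii)] When the blocks have given smoothness and strong convexity constants, a similar formula gives the exact optimal distance to a solution, again for every prescribed order (Theorem~\ref{th:dist}). For two blocks it yields the exact accelerated rate and the optimal linear rate (Theorem~\ref{th:curv}).
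\item[(iii)] For consensus and sharing problems, with the order chosen adaptively, the least number of subproblems that guarantees $\E\le\varepsilon$ is $\sqrt{(m^2-1)/12}\,R\rho/\varepsilon$, up to an additive term between $1$ and $m$ (Theorem~\ref{th:multi}). For two blocks, G-ADMM with $\alpha=2$, suitably started and averaged, is exactly optimal (Theorem~\ref{th:gadmm}).
\item[(i)] For a general coupling matrix, changing the order used in a fixed cyclic sweep changes the optimal value of $\E$ by a factor of at most $2\lceil\log_2m\rceil$, and a factor of order $\log m$ does occur (Theorem~\ref{th:order}).
\end{itemize}

Upper bounds for particular ADMM variants are given in \cite{AGM,DY,HY,MS}, among many other papers. The direct extension of ADMM to three blocks may diverge \cite{CHYY}. Convergent sequential schemes with constant coefficients are constructed in \cite{BCN} and designed by semidefinite programming in \cite{BB}. Woodworth and Srebro \cite{WS} found the order of magnitude of the complexity of consensus problems with proximal oracles.

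Exact complexities are known for gradient methods \cite{Dr,DT} and for methods that evaluate one nonexpansive map \cite{PR}. Chen et al.\ \cite{CSYZZ} prove that Halpern-accelerated linearized ADMM has the exactly optimal KKT residual among linear-span methods whose oracle is a whole sweep with fixed parameters. In our model the subproblems are separate oracles and the penalties are free. For two blocks, one of them strongly convex, accelerated rates go back to \cite{CP}, and Chari et al.\ \cite{CJRA} identify the optimal leading constant. The linear rate in Theorem~\ref{th:curv} was reached in \cite{GB} in a special case, and in general by Brice\~no-Arias and Rold\'an \cite{BR}, who optimized over a family of Peaceman--Rachford schemes. We prove that no deterministic method improves on it. We know of no earlier exact result for a general number of blocks, coupling or order.

The proofs use several known devices: resisting oracles \cite{NY}, instances that reveal their directions one block at a time \cite{WS}, estimate sequences \cite{Nes}, and a change of variables from \cite{THG}. The last-iterate method is analyzed with the monotonicity inequality between consecutive iterates, as Halpern-type methods are in \cite{Kim,Lieder}. The new point is that one family of matrix inequalities determines which methods exist, while its dual solutions define the hardest instances.
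\\

\noindent{\bf Organization of the paper.} Section~\ref{sec:prelim} fixes the notation and states the two tools, a resisting oracle and an HPE-type framework, whose proofs are in Appendix~\ref{sec:app}. Section~\ref{sec:exact} proves the exact complexity theorems. Section~\ref{sec:appl} derives the results for multi-block and two-block problems.

\section{Preliminary results}\label{sec:prelim}

This section has three parts. The first collects definitions, the second describes the class of methods and an adversary for it, and the third presents the framework that will match the adversary.

\subsection{Notation and basic definitions}

Elements of $\R^d$ are row vectors, and $x=(x_1,\dots,x_m)$ is the $m\times d$ matrix with rows $x_i$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $\|z\|_M^2=\tr(z^\top Mz)$ for $M\succeq0$. The pseudoinverse of $M$ is $M^\dagger$. The unit vectors of $\R^m$ are $e_i$, and $\one=\sum_ie_i$.

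Let $V\subset\R^m$ be the range of $P$. The constraint of \eqref{prob} is $Qx=0$. We call $z^*\in\R^{m\times d}$ a \emph{KKT point} if $x^*=Pz^*$ and $u^*=Qz^*$ satisfy $u^*\in\partial f(x^*)$. Distances are measured from the origin. Another starting pair $(x_0,u_0)$ with $Qx_0=Pu_0=0$ is handled by replacing $f$ with $f(\cdot+x_0)-\inner{u_0}{\cdot}$. If $\|x^*\|\le R$ and $\|u^*\|\le\rho$, the Fenchel--Young inequality gives
\begin{equation}\label{primal}
\E(\bar x,\bar u)\ \ge\ f(\bar x)-f(x^*)+\rho\|Q\bar x\|\ \ge\ (\rho-\|u^*\|)\|Q\bar x\|\ \ge\ 0 .
\end{equation}

The following assumptions are in force for \eqref{prob}.
\begin{itemize}
\item[\bf A1)] $Pe_i\ne0$ and $Qe_i\ne0$ for every $i$. That is, no block is fixed by the constraints or absent from them.
\item[\bf A2)] Constants $\mu_i,\kappa_i\ge0$ with $\mu_i\kappa_i<1$ are given. The function $f_i$ is proper, closed and $\mu_i$-strongly convex, and it has a $(1/\kappa_i)$-Lipschitz gradient if $\kappa_i>0$.
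\end{itemize}
An \emph{instance} is a choice of such functions. The \emph{general convex case} is $\mu_i=\kappa_i=0$ for all $i$.

As in \cite{THG}, put $h_i=f_i-\mu_i\|\cdot\|^2/2$ and define $\varphi_i$ by $\varphi_i^*=(1-\mu_i\kappa_i)h_i^*-\kappa_i\|\cdot\|^2/2$. By the duality between smoothness and strong convexity, $f_i\mapsto\varphi_i$ is a bijection from the functions allowed in {\bf A2} onto all proper closed convex functions. Moreover,
\begin{equation}\label{change}
u\in\partial f_i(x)\iff \eta\in\partial\varphi_i(\xi),\qquad\text{where }\ \xi=x-\kappa_iu,\quad \eta=u-\mu_ix .
\end{equation}
In the general convex case $\varphi_i=f_i$. Define
\[
p_i=(P-\kappa_iQ)e_i,\qquad q_i=(Q-\mu_iP)e_i .
\]
These two vectors are linearly independent by {\bf A1} and {\bf A2}. By \eqref{change}, $z$ is a KKT point if and only if $q_i^\top z\in\partial\varphi_i(p_i^\top z)$ for all $i$.

Recall that $\bar\eta\in\partial_\varepsilon\varphi(\bar\xi)$ means $\varphi(\bar\xi)+\varphi^*(\bar\eta)\le\inner{\bar\xi}{\bar\eta}+\varepsilon$. It implies $\varepsilon+\inner{\bar\xi-\xi}{\bar\eta-\eta}\ge0$ whenever $\eta\in\partial\varphi(\xi)$. We use the transportation formula (see \cite{AGM,BSS}) in the following form.

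\begin{lemma}\label{lem:transport}
Let $\eta_t\in\partial\varphi(\xi_t)$, and let $\lambda_t\ge0$ be finitely many weights with sum $s>0$. Let $\bar\xi,\bar\eta$ be the weighted means and $\varepsilon=s^{-1}\sum_t\lambda_t\inner{\xi_t-\bar\xi}{\eta_t-\bar\eta}$. Then $\varepsilon\ge0$, $\bar\eta\in\partial_\varepsilon\varphi(\bar\xi)$, and
\[
\sum_t\lambda_t\inner{\xi_t-\xi}{\eta_t-\eta}=s\big(\varepsilon+\inner{\bar\xi-\xi}{\bar\eta-\eta}\big)\qquad\forall\,\xi,\eta .
\]
\end{lemma}

\subsection{Deterministic methods and a resisting oracle}

A \emph{call} to block $i$ specifies $\beta>0$ and $w\in\R^d$. It returns the unique pair $(\xi,\eta)$ such that
\begin{equation}\label{call}
\eta\in\partial\varphi_i(\xi),\qquad \beta\xi+\eta=w,
\end{equation}
together with $\varphi_i(\xi)$. Equivalently, it returns $f_i(x)$ and the pair $(x,u)$ with $u\in\partial f_i(x)$ and $(\beta-\mu_i)x+(1-\beta\kappa_i)u=w$. The calls with $\mu_i<\beta<1/\kappa_i$ are exactly the proximal steps of $f_i$ with all positive penalties. In the general convex case there are no others. For a smooth block, $\beta=1/\kappa_i$ is a gradient evaluation.

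A \emph{method} is a deterministic rule that selects each call from the previous answers and finally outputs at most $2m$ vectors of $\R^d$. It may use $P$, $d$, the constants $\mu_i,\kappa_i$ and bounds on the size of a solution. Its calls are grouped into $n$ \emph{stages}. Stage $t$ consists of any number of calls to a single block $i_t$, which may depend on earlier answers. The method \emph{follows} $\I=(i_1,\dots,i_n)$ if it uses this order on every instance. In every lower bound we assume that the method makes at most $\nu$ calls in all and that
\begin{equation}\label{dim}
d\ \ge\ \nu+m(n+3).
\end{equation}
Our upper bounds hold for every $d$ and use at most one call per stage.

\begin{theorem}{\bf (Resisting oracle)}\label{th:oracle}
Let $G_1,\dots,G_{n+1}\in\R^{m\times m}$ and a method with $n$ stages be given. There exist an order $(i_1,\dots,i_n)$ and matrices $U_1,\dots,U_{n+1}\in\R^{m\times d}$, whose rows together are orthonormal, with the following property. Put
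\begin{equation}\label{hard}
z^{(t)}=\sum_{s\le t}G_sU_s,\qquad z^*=z^{(n+1)},\qquad C_i=\conv\big(\{p_i^\top z^{(t)}: t\le n,\ i_t=i\}\cup\{p_i^\top z^*\}\big),
\end{equation}
and let $\varphi_i$ be the indicator function of $C_i$. On this instance the method uses the order $(i_1,\dots,i_n)$, and its output vectors are orthogonal to the rows of $U_{n+1}$.
\end{theorem}

\subsection{An HPE-type framework}

A \emph{staircase} for the order $\I$ is a sequence of diagonal matrices
\[
\Lambda_0=0,\qquad \Lambda_t=\Lambda_{t-1}+\lambda_te_{i_t}e_{i_t}^\top,\quad \lambda_t\ge0\quad(t=1,\dots,n).
\]
We write $\Lambda_{t,i}$ for the diagonal entries. The staircase is \emph{admissible} if
\begin{equation}\label{adm}
M_t:=I-\sum_{i=1}^m\Lambda_{t,i}\,(p_iq_i^\top+q_ip_i^\top)\ \succeq\ 0\qquad(t=0,\dots,n).
\end{equation}

\medskip
\noindent\fbox{\begin{minipage}{0.97\textwidth}
{\bf The staircase framework}\\[2mm]
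(0) Let an admissible staircase be given. Set $z_0=0$, $(\bar\xi_j,\bar\eta_j)=(0,0)$ for all $j$, and $t=1$.\\[2mm]
(1) If $\lambda_t=0$, go to step (2). Otherwise put $i=i_t$, $N=(M_{t-1}+M_t)/2$ and
\[
\beta_t=\big(q_i^\top N^\dagger q_i\,/\,p_i^\top N^\dagger p_i\big)^{1/2},\qquad \vartheta=\lambda_t/\Lambda_{t,i}.
\]
Find $(\xi_t,\eta_t)$ with
\begin{equation}\label{query}
\beta_t\xi_t+\eta_t=(\beta_tp_i+q_i)^\top z_{t-1},
\end{equation}
and update $(\bar\xi_i,\bar\eta_i)\leftarrow(1-\vartheta)(\bar\xi_i,\bar\eta_i)+\vartheta(\xi_t,\eta_t)$, in such a way that
\[
\eta_t\in\partial\varphi_i(\xi_t)\quad\text{(ergodic version)},\qquad\text{or}\qquad
\bar\eta_i\in\partial\varphi_i(\bar\xi_i)\ \text{ after the update}\quad\text{(pointwise version)}.
\]
(2) Set $z_t=-M_t^\dagger\sum_{j}\Lambda_{t,j}\,(p_j\bar\eta_j+q_j\bar\xi_j)$. If $t<n$, set $t\leftarrow t+1$ and go to step (1).\\[2mm]
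{\bf end}
\end{minipage}}
\medskip

Three comments apply. First, one version is used throughout a run, and step (1) then costs one call \eqref{call} with $\beta=\beta_t$. In the ergodic version, $w$ is the right side of \eqref{query}. In the pointwise version, $w$ is $\vartheta$ times that vector plus $(1-\vartheta)(\beta_t\bar\xi_i+\bar\eta_i)$, and the answer is the new pair $(\bar\xi_i,\bar\eta_i)$. Second, the framework stores $\mathcal O(m)$ vectors, and its coefficients do not depend on the instance. Third, there is no safety margin: the matrices $M_t$ may be singular, as the metric of \cite{AGM} is at $\alpha=2$ without proximal terms.

\begin{theorem}{\bf (Basic inequality of the framework)}\label{th:frame}
The framework is well defined, and the following hold for every $z\in\R^{m\times d}$.
\begin{itemize}
\item[(a)] For any pairs $(\xi_t,\eta_t)$ satisfying \eqref{query}, whether or not the inclusions hold,
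\[
\|z-z_n\|^2_{M_n}+2\sum_{t:\,\lambda_t>0}\lambda_t\inner{\xi_t-p_{i_t}^\top z}{\eta_t-q_{i_t}^\top z}\le\|z\|^2 .
\]
\item[(b)] There are $\varepsilon_i\ge0$, with $\bar\eta_i\in\partial_{\varepsilon_i}\varphi_i(\bar\xi_i)$ whenever $\Lambda_{n,i}>0$, such that the final pairs satisfy
\begin{equation}\label{basic}
\|z-z_n\|^2_{M_n}+2\sum_{i=1}^m\Lambda_{n,i}\big(\varepsilon_i+\inner{\bar\xi_i-p_i^\top z}{\bar\eta_i-q_i^\top z}\big)\le\|z\|^2 .
\end{equation}
In the pointwise version one may take all $\varepsilon_i=0$.
\end{itemize}
\end{theorem}

To see the link with the HPE method, consider the general convex case with $\Lambda_n=sI$. Write $(\bar x,\bar u)=(\bar\xi,\bar\eta)$ and $\varepsilon=\sum_i\varepsilon_i$. Then $M_n=I$ and $z_n=z_0-s(P\bar u+Q\bar x)$. At the point $\tilde z=P\bar x+Q\bar u$, inequality \eqref{basic} becomes
\[
\|\tilde z-z_n\|^2+2s\varepsilon\le\|\tilde z-z_0\|^2 .
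\]
Thus the whole run is one HPE step with tolerance $\sigma=1$ and stepsize $s$, applied to the partial inverse \cite{Sp} of $\partial f$.

\section{Exact complexity for a prescribed order}\label{sec:exact}

We now show that the two tools of Section~\ref{sec:prelim} match, first for the error \eqref{err} and then for the distance to a KKT point.

\subsection{The general convex case}

In this subsection all $\mu_i$ and $\kappa_i$ vanish. Then $M_t=I-P\Lambda_tQ-Q\Lambda_tP$, so a staircase is admissible if and only if $\|Q\Lambda_tP\|_2\le1$ for all $t$.

A \emph{unit staircase} is a staircase $(\Theta_t)$ with $\Theta_n=I$, and its \emph{width} is $\max_t\|Q\Theta_tP\|_2$. If every block occurs in $\I$, the unit staircases form a product of simplices, and we let $\omega(\I)$ be their least width. This is the value of a semidefinite program. It is positive by {\bf A1}, applied to the first nonzero step.

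The next lemma says that, against the resisting oracle, the output of any method is described by a unit staircase.

\begin{lemma}\label{lem:feas}
Let $H_1,\dots,H_n\in\R^{m\times m}$ satisfy $QH_t=0$ and $\sum_t\|H_t\|^2=1$, and let $R>0$ and $\delta\in(0,1)$. For every method with $n$ stages and primal output $\bar x$, there is an instance, made of indicator functions of polytopes, that has a KKT point with $\|x^*\|=R$ and $u^*=0$ and on which either $f(\bar x)=\infty$ or
\begin{equation}\label{feas}
\|Q\bar x\|^2=(1-\delta)R^2\sum_{t=1}^n\|Q\Theta_{t-1}H_t\|^2 .
\end{equation}
Here $(\Theta_t)$ is a unit staircase for the order that the method uses on this instance.
\end{lemma}

\begin{proof}
Apply Theorem~\ref{th:oracle} with $G_t=\sqrt{1-\delta}\,RH_t$ for $t\le n$ and $G_{n+1}=\sqrt\delta\,RP/\|P\|$. Then $Qz^*=0$, $\|z^*\|=R$, and row $i$ of $z^*$ lies in $C_i$. So $z^*$ is a KKT point with $x^*=z^*$ and $u^*=0$.

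Suppose that $f(\bar x)<\infty$, and write each $\bar x_i$ as a convex combination of the points listed in \eqref{hard}. We have $\bar x_iU_{n+1}^\top=0$ and $z^{(t)}U_{n+1}^\top=0$ for $t\le n$. On the other hand, $x_i^*U_{n+1}^\top=e_i^\top G_{n+1}\neq0$ by {\bf A1}. Hence $x_i^*$ has weight zero.

The remaining weights, indexed by the stages, define a unit staircase $(\Theta_t)$. The total weight of the stages $t\ge s$ of block $i$ is $1-\Theta_{s-1,i}$, so
\[
\bar x=\sum_{s=1}^n(I-\Theta_{s-1})G_sU_s .
\]
Since $QG_s=0$ and the rows of the $U_s$ are orthonormal, \eqref{feas} follows.
\end{proof}

\begin{theorem}{\bf (Exact ergodic and pointwise complexity)}\label{th:gap}
Consider the general convex case. Let every block occur in $\I$, and let $R,\rho>0$. The least worst-case value of $\E$, over all methods that follow $\I$ and all instances having a KKT point with $\|x^*\|\le R$ and $\|u^*\|\le\rho$, is
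\[
\omega(\I)\,R\rho .
\]
More precisely, let $(\Theta_t)$ be a unit staircase of width at most $\omega$, and let $\Lambda_t=\Theta_t/\omega$.
\begin{itemize}
\item[(a)] Either version of the framework, applied to $f(R\,\cdot)/(R\rho)$, gives a pair $(\bar x,\bar u)=(R\bar\xi,\rho\bar\eta)$ with $\E(\bar x,\bar u)\le\omega R\rho$ on every instance.
\item[(b)] The pointwise version, applied to $f$, gives $\bar u\in\partial f(\bar x)$ with $\|Q\bar x+P\bar u\|\le2\omega\|z^*\|$ for every KKT point $z^*$.
\item[(c)] For every method that follows $\I$ and every $\delta\in(0,1)$, there is an instance as in Lemma~\ref{lem:feas} on which $f(\bar x)=\infty$ or $\|Q\bar x\|\ge\sqrt{1-\delta}\,\omega(\I)R$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) The rescaling reduces the claim to $R=\rho=1$. The staircase $(\Lambda_t)$ is admissible and ends at $I/\omega$. Put $\varepsilon=\sum_i\varepsilon_i$ and $r=Q\bar x+P\bar u$. By \eqref{basic},
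\begin{equation}\label{affine}
\Gamma(z):=\varepsilon+\inner{\bar x-Pz}{\bar u-Qz}=\varepsilon+\inner{\bar x}{\bar u}-\inner{r}{z}\le\frac\omega2\|z\|^2\qquad\forall z .
\end{equation}
We have $f(\bar x)+f^*(\bar u)\le\varepsilon+\inner{\bar x}{\bar u}$. Maximizing $\Gamma$ over $\|Pz\|\le1$, $\|Qz\|\le1$ therefore gives $\E\le\omega$.

(b) Inequality \eqref{affine} holds with $\varepsilon=0$, and $\Gamma(z^*)\ge0$ by monotonicity. If $r\ne0$, take $z=z^*-\tau r/\|r\|$ with $\tau>0$. This gives $\tau\|r\|\le\omega(\|z^*\|+\tau)^2/2$. Now let $\tau\to\|z^*\|$ in the resulting bound on $\|r\|$.

(c) Let $\mathcal Y$ be the compact convex set of tuples $(Y_1,\dots,Y_n)$ with $Y_t=PY_tP\succeq0$ and $\sum_t\tr Y_t=1$. The function
\[
F(\Theta,Y)=\sum_{t=1}^n\tr\big(Q\Theta_{t-1}Y_t\Theta_{t-1}Q\big)
\]
is convex in the unit staircase $\Theta$ and linear in $Y$. Since $Q\Theta_nP=0$, its maximum over $\mathcal Y$ is the squared width of $\Theta$. By the minimax theorem, some $Y\in\mathcal Y$ satisfies $F(\Theta,Y)\ge\omega(\I)^2$ for all $\Theta$. Lemma~\ref{lem:feas} with $H_t=Y_t^{1/2}$ proves (c).

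The first assertion follows from (a) with $\omega=\omega(\I)$, and from (c) and \eqref{primal} as $\delta\to0$.
\end{proof}

The same value $\omega(\I)R\rho$ is optimal for the primal error $f(\bar x)-f(x^*)+\rho\|Q\bar x\|$, by (a), (c) and \eqref{primal}. Requiring exact subgradients instead of $\varepsilon$-subgradients costs nothing. Parts (b) and (c) also determine the optimal KKT residual, but only within a factor of two.

\subsection{Smooth and strongly convex blocks}

We return to arbitrary constants in {\bf A2}. For a nonzero $m\times m$ matrix $W\succeq0$, define
\begin{equation}\label{sdp}
s(\I,W)=\sup\{s:\ M_n\succeq sW\text{ for some admissible staircase for }\I\}\in(0,\infty].
\end{equation}
The choices $W=P$, $Q$ and $I$ correspond to primal, dual and primal-dual distances.

\begin{theorem}{\bf (Exact distance to a solution)}\label{th:dist}
Let $D>0$. The infimum, over all methods that follow $\I$ and output $\bar z\in\R^{m\times d}$, of the supremum of $\|\bar z-z^*\|_W^2$ over all instances and all their KKT points with $\|z^*\|\le D$ equals
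\[
D^2/s(\I,W).
\]
If an admissible staircase has $M_n\succeq sW$ with $s>0$, either version of the framework gives $\|z_n-z^*\|_W^2\le\|z^*\|^2/s$.
\end{theorem}

\begin{proof}
At a KKT point, every term of the sum in \eqref{basic} is nonnegative. This proves the last assertion and the upper bound.

For the lower bound we may assume that $s_*:=s(\I,W)$ is finite. Since $s_*>0$, it is the value of the semidefinite program
\[
\sup\{s:\ \lambda\ge0,\ \ M_t\succeq0\ (1\le t<n),\ \ M_n-sW\succeq0\}.
\]
This program is strictly feasible, as small positive $\lambda_t$ and $s=0$ show. Its dual is therefore solvable with the same value. Attach the multiplier $Y_{t+1}$ to the constraint containing $M_t$, and put $Y_1=0$. We obtain $Y_1,\dots,Y_{n+1}\succeq0$ with
\[
\sum_t\tr Y_t=s_*,\qquad \tr(WY_{n+1})=1,\qquad \sum_{k>t}q_{i_t}^\top Y_k\,p_{i_t}\ge0\quad(t=1,\dots,n).
\]

Apply Theorem~\ref{th:oracle} with $G_t=(D^2Y_t/s_*)^{1/2}$. Then $\|z^*\|=D$. For $i=i_t$,
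\[
\inner{q_i^\top z^*}{p_i^\top z^*-p_i^\top z^{(t)}}=\frac{D^2}{s_*}\sum_{k>t}q_i^\top Y_k\,p_i\ \ge\ 0 .
\]
Thus $q_i^\top z^*$ is normal to $C_i$ at $p_i^\top z^*$ for every $i$, which says that $z^*$ is a KKT point. Finally $\bar zU_{n+1}^\top=0$, so
\[
\|\bar z-z^*\|_W^2\ge\|(\bar z-z^*)U_{n+1}^\top\|_W^2=\|G_{n+1}\|_W^2=D^2/s_* .\qedhere
\]
\end{proof}

\section{Optimal alternating direction methods}\label{sec:appl}

This section evaluates the preceding formulas. In its first three subsections, the lower bounds also cover methods that choose the order of the blocks adaptively.

\subsection{Multi-block consensus and sharing}

\begin{theorem}{\bf (Optimality of the cyclic order)}\label{th:multi}
Consider the general convex case with $V=\operatorname{span}\{\one\}$ or $V=\one^\perp$. Let $n\ge m\ge2$ and $c_m=\sqrt{(m^2-1)/12}$. Let $\E_n$ be the infimum of the worst-case error of Theorem~\ref{th:gap} over all methods that make $n$ calls, in any adaptive order. Then
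\[
\frac{c_mR\rho}{n-1}\ \le\ \E_n\ \le\ \frac{c_mR\rho}{n-m+1}.
\]
The upper bound is achieved by either version of the framework with the cyclic order $1,\dots,m,1,\dots$
\end{theorem}

\begin{proof}
Exchanging $f$ with $f^*$, $P$ with $Q$ and $R$ with $\rho$ preserves both $\E$ and the information given by a call. So assume that $V=\operatorname{span}\{\one\}$. For a diagonal matrix $\Theta$ and $\theta=\Theta\one$,
\begin{equation}\label{var}
m\|Q\Theta P\|_2^2=\|Q\theta\|^2=\frac1m\sum_{i<j}(\theta_i-\theta_j)^2 .
\end{equation}

\emph{Upper bound.} Let $\tau_i(t)$ be the largest integer not exceeding $t$ that is congruent to $i$ modulo $m$. Put
\[
\Theta_{t,i}=\min\Big\{1,\ \frac{\max\{0,\tau_i(t)\}}{n-m+1}\Big\}.
\]
This is a unit staircase for the cyclic order. The numbers $\tau_i(t)$ are $m$ consecutive integers, so $\|Q\tau(t)\|^2=mc_m^2$. Truncation does not increase the right side of \eqref{var}. Hence the width is at most $c_m/(n-m+1)$, and Theorem~\ref{th:gap}(a) applies.

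\emph{Lower bound.} We first show that, for every order and every unit staircase, the vectors $\theta_t=\Theta_t\one$ satisfy
\begin{equation}\label{length}
\sum_{t=1}^{n-1}\|Q\theta_t\|\ \ge\ \sqrt m\,c_m .
\end{equation}
Extend the order arbitrarily to all integers. Let $J$ be an interval of $k$ integers, $1\le k\le m-1$. At least $m-k$ blocks are absent from $\{i_s:s\in J\}$. Choose exactly $m-k$ of them, and let $v_J\in\{0,1\}^m$ be their indicator vector. Put
\[
\pi_t=\frac1Z\sum_{J\ni t}v_J,\qquad Z=\sum_{k=1}^{m-1}k(m-k)=2mc_m^2 .
\]
The entries of $\pi_t$ sum to one, and its entry $i_t$ is zero.

We have $Z(\pi_{t+1}-\pi_t)=S-S'$, where $S$ sums $v_J$ over the intervals starting at $t+1$ and $S'$ over those ending at $t$. Each sum has one term with $j$ ones for each $j=1,\dots,m-1$. Consequently
\[
\|QS\|^2\le\sum_{j,j'=1}^{m-1}\min\{j,j'\}-\frac1m\Big(\frac{m(m-1)}2\Big)^2=mc_m^2,
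\]
and the same holds for $S'$. Since $S-S'=QS-QS'$, we get $\|\pi_{t+1}-\pi_t\|\le1/(\sqrt m\,c_m)$.

The difference $\theta_t-\theta_{t-1}$ is a multiple of $e_{i_t}$, so it is orthogonal to $\pi_t$. Summation by parts gives
\[
1=\inner{\pi_n}{\theta_n}=\sum_{t=1}^{n-1}\inner{\pi_{t+1}-\pi_t}{Q\theta_t},
\]
and \eqref{length} follows.

Now apply Lemma~\ref{lem:feas} with $H_1=0$ and $H_2=\dots=H_n=P/\sqrt{n-1}$. These matrices do not depend on the order. If $f(\bar x)<\infty$, then \eqref{length} and the Cauchy--Schwarz inequality yield
\[
\|Q\bar x\|^2=\frac{(1-\delta)R^2}{m(n-1)}\sum_{t=1}^{n-1}\|Q\theta_t\|^2\ \ge\ (1-\delta)\frac{c_m^2R^2}{(n-1)^2}.
\]
We conclude by \eqref{primal}.
\end{proof}

For a tolerance $\varepsilon>0$, the cyclic framework reaches $\E\le\varepsilon$ with $\lceil c_mR\rho/\varepsilon\rceil+m-1$ subproblems. In high dimension, no deterministic method can guarantee this with fewer than $\lceil c_mR\rho/\varepsilon\rceil+1$. The two numbers coincide for $m=2$.

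\subsection{The generalized ADMM with relaxation factor two}

For two blocks, the optimal ergodic method turns out to be \eqref{gadmm}. We state the result for arbitrary matrices $A$ and $B$.

\begin{theorem}{\bf (Exact optimality of $\alpha=2$)}\label{th:gadmm}
Let $f,g$ be proper closed convex functions. Suppose that \eqref{prob2} has a solution $(v^*,y^*)$ with value $p^*$, and that the subproblems below have solutions. Let $\hat y$ and $R_0>0$ satisfy $\|B(y^*-\hat y)\|\le R_0$, let $\rho_0>0$, and put $\beta=\rho_0/R_0$. Start from
\[
y_0\in\argmin_y\Big\{g(y)+\frac\beta2\|B(y-\hat y)\|^2\Big\},\qquad\gamma_0=0,
\]
and run \eqref{gadmm} with $\alpha=2$. Among the first $n\ge2$ terms of $y_0,v_1,y_1,v_2,\dots$, give weight $1/2$ to the first and the last and weight $1$ to the others. Let $\bar v$ and $\bar y$ be the weighted means of the $v_k$ and of the $y_k$. Then
\begin{equation}\label{opt2}
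f(\bar v)+g(\bar y)-p^*+\rho_0\|A\bar v+B\bar y-b\|\ \le\ \frac{R_0\rho_0}{n-1}.
\end{equation}
No deterministic method that makes $n$ calls guarantees a smaller right side, even if $A=-B=I$, $b=\hat y=0$, and $f,g$ are indicator functions of polytopes in $\R^{3n+6}$.
\end{theorem}

\begin{proof}
Dividing $(A,B,b)$ by $R_0$ and $(f,g)$ by $R_0\rho_0$, we may assume that $R_0=\rho_0=\beta=1$. Take $m=2$, $V=\one^\perp$, the order $2,1,2,\dots$ and the weights $(\lambda_t)=(2,4,\dots,4,2)$. Then
\[
p_1=-p_2=\tfrac12(1,-1)^\top,\quad q_1=q_2=\tfrac12\one,\quad M_t=\diag(1-\Delta_t/2,\ 1+\Delta_t/2),\quad\Delta_t=\Lambda_{t,1}-\Lambda_{t,2}.
\]
Here $\Delta_t=2(-1)^t$ for $0<t<n$, and $\Lambda_n=2(n-1)I$. So the staircase is admissible. All the matrices $N$ are diagonal, whence $\beta_t=1$.

Step (2) gives $M_tz_t=M_{t-1}z_{t-1}-\lambda_t(p_{i_t}\eta_t+q_{i_t}\xi_t)$; see \eqref{center} below. Reading row $i_{t+1}$ of this identity turns \eqref{query} into
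\begin{equation}\label{reflect}
\xi_1+\eta_1=0,\qquad \xi_2+\eta_2=-\xi_1,\qquad \xi_{t+1}+\eta_{t+1}=\eta_t-\xi_t\quad(2\le t<n).
\end{equation}
From the G-ADMM iterates define
\[
\xi_{2k+1}=B(y_k-\hat y),\qquad \xi_{2k}=Av_k+B\hat y-b,\qquad \eta_{2k}=\gamma_{k-1}-\xi_{2k}-\xi_{2k-1},
\]
together with $\eta_1=-\xi_1$ and $\eta_{2k+1}=\gamma_k$ for $k\ge1$. The multiplier update with $\alpha=2$ shows that \eqref{reflect} holds. The optimality conditions of the subproblems are $A^*\eta_{2k}\in\partial f(v_k)$ and $B^*\eta_{2k+1}\in\partial g(y_k)$.

Apply Theorem~\ref{th:frame}(a) at the point $z$ with $Pz=(Av^*+B\hat y-b,\ B(y^*-\hat y))$ and $Qz=(\gamma,\gamma)$, where $\|\gamma\|\le1$. Then $\|z\|^2\le4$. By the subgradient inequality, the inner products with $t=2k$ and $t=2k+1$ are at least
\[
f(v_k)-f(v^*)-\inner{\gamma}{A(v_k-v^*)}\qquad\text{and}\qquad g(y_k)-g(y^*)-\inner{\gamma}{B(y_k-y^*)} .
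\]
Each block has total weight $2(n-1)$, so convexity gives
\[
4(n-1)\big[f(\bar v)+g(\bar y)-p^*-\inner{\gamma}{A\bar v+B\bar y-b}\big]\le4 .
\]
Maximizing over $\gamma$ proves \eqref{opt2}.

For the last assertion, use the consensus instance in the proof of Theorem~\ref{th:multi} with $m=2$ and $R=\sqrt2R_0$. There $c_2=1/2$ and $\|Q\bar x\|=\|\bar v-\bar y\|/\sqrt2$. Hence either the objective is infinite or $\|\bar v-\bar y\|\ge\sqrt{1-\delta}\,R_0/(n-1)$.
\end{proof}

\subsection{Accelerated and linear rates for two blocks}

Consider $\min f_1(x)+f_2(x)$, that is, $m=2$ and $V=\operatorname{span}\{\one\}$. Let $\mathcal D_n(W)$ be the infimum, over all methods that make $n$ calls in any adaptive order, of the worst-case value of $\|\bar z-z^*\|_W$ subject to $\|z^*\|\le1$.

\begin{theorem}{\bf (Optimal rates under curvature)}\label{th:curv}
\begin{itemize}
\item[(a)] If $\mu_1=\mu>0$ and $\mu_2=\kappa_1=\kappa_2=0$, then for every $n\ge1$,
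\[
\mathcal D_n(P)=\frac1{\sqrt{1+\mu^2}+(n-1)\mu}.
\]
\item[(b)] Put $a=(1+\mu_1\kappa_2)(1+\mu_2\kappa_1)$ and $c=(\mu_1+\mu_2)(\kappa_1+\kappa_2)$. If $c>0$, then $\mathcal D_n(I)/r^{n/2}$ stays between two positive constants independent of $n$, where
\[
r=\frac{\sqrt a-\sqrt c}{\sqrt a+\sqrt c}.
\]
\end{itemize}
The framework achieves both rates using only proximal steps of $f_1$ and $f_2$ with positive penalties.
\end{theorem}

\begin{proof}
Group consecutive calls to the same block into one stage, and add empty stages at the end. Every method then follows one of the two alternating orders of length $n$. By Theorem~\ref{th:dist}, it remains to maximize \eqref{sdp} over these orders.

Write $L_1,L_2$ for the entries of $\Lambda_t$. For scalars $x,u$ and $z=(x+u,x-u)^\top$, we have $z^\top Pz=2x^2$ and
\begin{equation}\label{form}
\tfrac12z^\top M_tz=x^2+u^2-L_1(x-\kappa_1u)(u-\mu_1x)+L_2(x+\kappa_2u)(u+\mu_2x).
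\end{equation}

(a) By \eqref{form}, $M_t\succeq sP$ if and only if $s\le h:=1+\mu L_1-(L_1-L_2)^2/4$. Put $s_1=\sqrt{1+\mu L_1}$ and $s_2=\sqrt{1+\mu^2+\mu L_2}$. Then
\[
4\mu^2h=4\mu^2s_1^2-(s_1^2-s_2^2+\mu^2)^2=\big((s_1+s_2)^2-\mu^2\big)\big(\mu^2-(s_1-s_2)^2\big),
\]
which is symmetric in $s_1$ and $s_2$. So admissibility means $|s_1-s_2|\le\mu$. Also $h\le\min\{s_1,s_2\}^2$, with equality when $|s_1^2-s_2^2|=\mu^2$.

Initially $\max\{s_1,s_2\}=\sqrt{1+\mu^2}$. Each step increases this maximum by at most $\mu$, and the minimum after a step is at most the maximum before it. Hence $\sqrt h\le\sqrt{1+\mu^2}+(n-1)\mu$ after $n$ steps.

For equality, alternate starting with block 1. In each of the first $n-1$ steps, raise the active number $s_i$ to $s_j+\mu$, where $j$ is the other block. In the last step raise it to $(s_j^2+\mu^2)^{1/2}$.

(b) We have $a-c=(1-\mu_1\kappa_1)(1-\mu_2\kappa_2)>0$, so $0<r<1$ and $r+1/r=2(a+c)/(a-c)$. Put $\ell_i=(1-\mu_i\kappa_i)L_i/2$, and write the matrix of the form \eqref{form} as $I+K(\ell)$. The matrix $K(\ell)$ is linear in $\ell$ and has nonnegative trace. Expanding gives
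\[
\det K(\ell)=(r+1/r)\ell_1\ell_2-\ell_1^2-\ell_2^2=(\ell_1-r\ell_2)(\ell_2-r\ell_1)/r .
\]
Admissibility means $1+\tr K+\det K\ge0$.

Let $C$ denote constants that depend only on the $\mu_i$ and $\kappa_i$. If $\ell_1\ge\max\{1,\ell_2\}$, admissibility gives $(\ell_1-r\ell_2)(r\ell_1-\ell_2)\le C\ell_1$. Since $\ell_1-r\ell_2\ge(1-r)\ell_1$, this implies $r\ell_1-\ell_2\le C$. By symmetry, $\max_i\ell_i\le\min_i\ell_i/r+C$ in all cases. One coordinate is unchanged at each step, so $\max_i\ell_i\le Cr^{-n}$ after $n$ steps. Thus $s(\I,I)\le Cr^{-n}$.

Conversely, let $n\ge2$ and take a small positive first step. In steps $2,\dots,n-1$, raise the active $\ell_i$ to $\ell_j/r$, which makes $\det K=0$. In the last step make $\ell_1=\ell_2$. Since $K(1,1)\succ0$, we get $M_n\succeq r^{-n}I/C$.

It remains to check that $\mu_i<\beta_t<1/\kappa_i$. By symmetry take $i=i_t=1$. The matrix $N$ is invertible, because its range contains $p_1$ and $q_1$ (see Appendix~\ref{sec:app}). By the formula for a $2\times2$ inverse, $\beta_t^2$ is the ratio of the values of $z^\top Nz$ at $(p_1^\top z,q_1^\top z)=(1,0)$ and at $(0,1)$. The term containing $L_1$ vanishes at both points. Therefore
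\[
\beta_t^2=\frac{\Phi(1,\mu_1)}{\Phi(\kappa_1,1)},\qquad \Phi(x,u)=x^2+u^2+L_2(x+\kappa_2u)(u+\mu_2x).
\]
The form $\Phi$ is strictly increasing in each nonnegative argument. Hence
\[
\kappa_1^2\beta_t^2=\frac{\Phi(\kappa_1,\mu_1\kappa_1)}{\Phi(\kappa_1,1)}<1,\qquad \frac{\mu_1^2}{\beta_t^2}=\frac{\Phi(\mu_1\kappa_1,\mu_1)}{\Phi(1,\mu_1)}<1 .\qedhere
\]
\end{proof}

\subsection{The order of the blocks in a sweep}

We return to the general convex case with an arbitrary $V$. For an ordering $\pi$ of the $m$ blocks, let $\pi^k$ be the order consisting of $k$ sweeps through $\pi$. Define
\[
\chi(\pi)=\max\{\|P_{J,J^c}\|_2:\ J\text{ a nonempty proper initial segment of }\pi\},
\]
where $P_{J,J^c}$ is the submatrix of $P$ with rows in $J$ and columns outside $J$.

\begin{theorem}{\bf (Effect of the ordering)}\label{th:order}
For all orderings $\pi,\pi'$ and all $k\ge1$,
\[
\frac{\chi(\pi)}{2k}\le\omega(\pi^k)\le\frac{\chi(\pi)}k,\qquad\qquad \omega(\pi'^k)\le2\lceil\log_2m\rceil\,\omega(\pi^k).
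\]
For every even $m\ge4$ there are $V$, $\pi$ and $\pi'$ such that $\omega(\pi'^k)\ge c_0(\log m)\,\omega(\pi^k)$ for all $k$, where $c_0>0$ is an absolute constant.
\end{theorem}

\begin{proof}
Let $E_J$ be the diagonal projector onto $J$. The numbers $\|QE_JP\|_2$ and $\|P_{J,J^c}\|_2$ both equal $\|E_JP-PE_J\|_2$. The unit staircase with all weights $1/k$ therefore has width $\chi(\pi)/k$. Conversely, for an initial segment $J$, every unit staircase satisfies
\[
E_J=\sum_{s=0}^{k-1}\big(\Theta_{sm+|J|}-\Theta_{sm}\big).
\]
The triangle inequality gives $\chi(\pi)\le2k\,\omega(\pi^k)$.

Bisect the list $\pi$ recursively. This splits the off-diagonal part of $P$ into at most $\lceil\log_2m\rceil$ matrices, one for each level. Each is a direct sum of matrices $\big(\begin{smallmatrix}0&S\\ S^\top&0\end{smallmatrix}\big)$, where $S$ is a submatrix of some $P_{J,J^c}$ with $J$ an initial segment of $\pi$. So the off-diagonal part has spectral norm at most $\lceil\log_2m\rceil\chi(\pi)$. That norm bounds $\chi(\pi')$, which proves the second estimate.

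For the example, let $T_{ij}=1/|i-j|$ for odd $i$ and even $j$, and let $V=\{x\in\R^m:x_{\rm odd}=\delta Tx_{\rm even}\}$. Assumption {\bf A1} holds. As $\delta\to0$, the off-diagonal part of $P$ consists of the blocks $\delta T$ and $\delta T^\top$, up to $\mathcal O(\delta^2)$.

For the natural ordering $\pi$, each $P_{J,J^c}$ is, up to $\mathcal O(\delta^2)$ and a reversal of its rows, a nonnegative matrix dominated entrywise by $\delta$ times the Hilbert matrix. Hilbert's inequality gives $\chi(\pi)\le4\delta$ for small $\delta$. If $\pi'$ lists the odd indices first, then $\chi(\pi')\ge\delta\|T\|_2-\mathcal O(\delta^2)$. Every row sum of $T$ is at least $\frac12\log(m/2)$, and hence so is $\|T\|_2$.
\end{proof}

A method that solves the $m$ subproblems of each sweep in parallel can be simulated in any ordering. For the coupling in the last example, every such method is therefore worse than the best sequential one by a factor of order at least $\log m$.

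\appendix
\section{Appendix (Proofs of Theorems~\ref{th:oracle} and \ref{th:frame})}\label{sec:app}

We begin with the matrix lemma behind the choice of $\beta_t$.

\begin{lemma}\label{lem:matrix}
Let $p,q$ be linearly independent and let $\lambda>0$. Suppose that $M$ and $M'=M-\lambda(pq^\top+qp^\top)$ are both positive semidefinite, and put $N=(M+M')/2$. Then $p$ and $q$ lie in the range of $N$, the number $\beta=(q^\top N^\dagger q/p^\top N^\dagger p)^{1/2}$ is well defined and positive, and
\[
M\succeq\frac{\lambda}{2\beta}(\beta p+q)(\beta p+q)^\top .
\]
\end{lemma}

\begin{proof}
If $Nh=0$, then $Mh=M'h=0$. Hence $(q^\top h)p+(p^\top h)q=0$, and so $p^\top h=q^\top h=0$. This proves the first two assertions.

Put $c_\pm=\sqrt{\lambda/(2\beta)}\,(\beta p\pm q)$. The choice of $\beta$ gives $c_+^\top N^\dagger c_-=0$, and
\[
M=N+\tfrac12(c_+c_+^\top-c_-c_-^\top),\qquad M'=N-\tfrac12(c_+c_+^\top-c_-c_-^\top).
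\]
Let $\zeta_\pm=c_\pm^\top N^\dagger c_\pm$. Evaluating the form $M'$ at $N^\dagger c_+$ and the form $M$ at $N^\dagger c_-$ gives $\zeta_\pm-\zeta_\pm^2/2\ge0$, that is, $\zeta_\pm\le2$.

The two vectors $(N^\dagger)^{1/2}c_\pm/\sqrt2$ are thus orthogonal and of norm at most one. Therefore $N\succeq(c_+c_+^\top+c_-c_-^\top)/2$, which is the same as $M\succeq c_+c_+^\top$.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{th:oracle}:}
We construct the instance while the method runs. When stage $t$ begins with block $i=i_t$, choose $U_t$ with orthonormal rows that are orthogonal to the rows of $U_1,\dots,U_{t-1}$ and to the vectors $w$ of all earlier calls. Answer the calls of this stage as if $\varphi_i$ were the indicator function of
\[
C_i^t=\conv\{p_i^\top z^{(s)}:\ s\le t,\ i_s=i\}.
\]
After the method stops, choose $U_{n+1}$ in the same way, with rows also orthogonal to the output vectors. Condition \eqref{dim} leaves room for all these choices.

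We check that the answers are correct for the sets $C_i$ in \eqref{hard}. For an indicator function, a call \eqref{call} returns the projection $\xi$ of $w/\beta$ onto the set, the vector $\eta=w-\beta\xi$, and the value zero.

Consider a call of stage $t$, with $i=i_t$. Let $\Pi$ be the orthogonal projector of $\R^d$ whose kernel is spanned by the rows of $U_{t+1},\dots,U_{n+1}$. It fixes $w$ and maps $p_i^\top z^{(s)}$ to $p_i^\top z^{(\min\{s,t\})}$. So it maps $C_i$ into $C_i^t\subset C_i$ without increasing distances to $w/\beta$. The projection of $w/\beta$ onto $C_i$ therefore lies in $C_i^t$, and it equals the projection onto $C_i^t$.

The method is deterministic, so its run on the instance \eqref{hard} is the run just constructed. \hfill$\square$
\\[2mm]

\noindent{\bf Proof of Theorem~\ref{th:frame}:}
Lemma~\ref{lem:matrix} shows that every $\beta_t$ is well defined and positive.

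(a) Consider the quadratic functions
\[
\psi_t(z)=\|z\|^2-2\sum_{s\le t,\ \lambda_s>0}\lambda_s\inner{\xi_s-p_{i_s}^\top z}{\eta_s-q_{i_s}^\top z}.
\]
After stage $t$, the pair $(\bar\xi_j,\bar\eta_j)$ is the weighted mean of the pairs of block $j$. Hence
\[
\psi_t(z)=\|z\|_{M_t}^2+2\Big\langle z,\sum_j\Lambda_{t,j}(p_j\bar\eta_j+q_j\bar\xi_j)\Big\rangle+\text{constant}.
\]
If $\psi_t\ge0$, then this quadratic has a minimizer, and the point $z_t$ of step (2) is one. In that case
\begin{equation}\label{center}
M_tz_t=-\sum_j\Lambda_{t,j}(p_j\bar\eta_j+q_j\bar\xi_j)\qquad\text{and}\qquad\psi_t(z)\ge\|z-z_t\|^2_{M_t}\quad\forall z .
\end{equation}
It thus suffices to prove $\psi_t\ge0$ by induction.

The claim is clear for $t=0$, and the inductive step is trivial if $\lambda_t=0$. Otherwise put $i=i_t$, $\xi=\xi_t-p_i^\top z$ and $\eta=\eta_t-q_i^\top z$. By \eqref{query}, Lemma~\ref{lem:matrix} and \eqref{center} for $t-1$,
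\[
2\lambda_t\inner\xi\eta\le\frac{\lambda_t}{2\beta_t}\|\beta_t\xi+\eta\|^2=\frac{\lambda_t}{2\beta_t}\|(\beta_tp_i+q_i)^\top(z_{t-1}-z)\|^2\le\|z-z_{t-1}\|^2_{M_{t-1}}\le\psi_{t-1}(z).
\]
This says that $\psi_t(z)\ge0$.

(b) For the ergodic version, apply Lemma~\ref{lem:transport} to the terms of each block in (a).

For the pointwise version, write $\mathcal B(w)=\inner\xi\eta$ for a pair $w=(\xi,\eta)$. Consider a stage of block $i$ with $\lambda_t>0$. Let $L=\Lambda_{t-1,i}$ and $L'=\Lambda_{t,i}$, and let $\bar w$ and $\bar w'$ be the mean pair before and after the update. Put $w_t=(\xi_t,\eta_t)$ and $\hat w=(p_i^\top z,q_i^\top z)$. Since $\mathcal B$ is a quadratic form and $L'\bar w'=L\bar w+\lambda_tw_t$,
\[
L\,\mathcal B(\bar w-\hat w)+\lambda_t\,\mathcal B(w_t-\hat w)=L'\,\mathcal B(\bar w'-\hat w)+\frac{LL'}{\lambda_t}\,\mathcal B(\bar w'-\bar w).
\]
The last term vanishes if $L=0$. If $L>0$ it is nonnegative, because $\bar w$ and $\bar w'$ both lie in the graph of $\partial\varphi_i$. Summing over the stages of block $i$ gives
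\[
\sum_{t:\,i_t=i,\ \lambda_t>0}\lambda_t\,\mathcal B(w_t-\hat w)\ \ge\ \Lambda_{n,i}\inner{\bar\xi_i-p_i^\top z}{\bar\eta_i-q_i^\top z}.
\]
Together with (a), this is \eqref{basic} with all $\varepsilon_i=0$. \hfill$\square$

\end{document}
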